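\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,graphicx}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\AReg}{\mathsf{AReg}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\waste}{\mathrm{waste}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{The Price of an Unknown Horizon in Blocked Collaborative Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In blocked collaborative bandits, users from $C$ latent clusters receive one item per round, and no item may be shown to a user more than $B$ times. The oracle serves items from best to worst, so it does not need to know how long a user will stay. We ask whether a learner needs to know. Without budgets, the doubling trick removes the horizon at a logarithmic cost. We show that with budgets the cost is polynomial, and we determine it when the cluster profiles are known. If regret $R$ is attainable with high probability at each horizon up to $T$, then a single policy attains
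\[
\widetilde O\Big(R+R\min\Big\{\frac TB,\ C,\ \Big(\frac{CT}{R^2}\Big)^{1/4},\ \Big(\frac TR\Big)^{1/3}\Big\}\Big)
\]
at all of them. A lower bound matches this in all four parameters, up to logarithmic factors. Thus an unknown horizon can turn logarithmic regret into $T^{1/3}$, and $\sqrt T$ into $T^{2/3}$, but nothing worse. When the profiles must be learned jointly, no conversion exists. We give a family with $O(1)$ clusters that has constant regret at each known horizon and linear regret at an unknown one. For well-separated clusters, in contrast, the known rates hold at all times.
\end{abstract}

\section{Introduction}

A recommendation system should seldom repeat itself. Bresler, Chen and Shah \cite{bresler} modelled this with latent user clusters and a ban on repetition. Pal, Suggala, Shanmugam and Jain \cite{pal} studied the version with real rewards and a budget of $B$ recommendations per user and item, which they called \emph{blocked collaborative bandits}. Over $T$ rounds, each user is compared with an oracle that serves her best $T/B$ items, her \emph{golden items}, $B$ times each. For $M$ users, $N$ items and $B=\Theta(\log T)$, their algorithm \texttt{B-LATTICE} has per-user regret $\widetilde O(\sqrt{T(1+N/M)})$ under incoherence assumptions.

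The horizon plays an unusual role in that work. It defines the golden items, and so decides what is eliminated. It also supports a swapping argument in the analysis: a golden item served early costs nothing, since it had to be served anyway. That refund arrives only if the user stays until round $T$. A system rarely knows when a user will leave, which raises the following question.
\begin{center}
\emph{If small regret is attainable at each horizon, is it attainable at all horizons at once?}
\end{center}

In ordinary bandits the answer is yes, by the doubling trick \cite{besson}. The trick also works without repetition when regret counts disliked items \cite{karzand}. In both cases regret increases with time, so a bound at the end of an epoch covers the whole epoch. Regret against golden items is not monotone. A policy that serves exactly the golden items, worst first, has zero regret at the end and can have linear regret halfway.

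\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{c||c|c|c}
\hline
Source & Setting & Known horizon & Unknown horizon\\ \hline\hline
Doubling trick \cite{besson} & $B=T$ & $R$ & $O(R\log T)$\\ \hline
Seznec et al.\ \cite{seznec} & one user, decaying arms, no clusters & $\widetilde O(\sqrt{NT})$ & $\widetilde O(\sqrt{NT})$\\ \hline
Pal et al.\ \cite{pal} & $B=\Theta(\log T)$, incoherent profiles & $\widetilde O(\sqrt{T(1+N/M)})$ & not treated\\ \hline
\textbf{Theorems \ref{thm:ub}, \ref{thm:lb}} & any $B$ and $C$, known profiles & $R$ & $\widetilde\Theta(RK)$, with $K$ in \eqref{eq:K}\\ \hline
\textbf{Theorem \ref{thm:lin}} & $B=1$, $C=O(1)$, a family of profiles & $\widetilde O(\sqrt{T/M})$ & $\Omega(T)$\\ \hline
\textbf{Theorem \ref{thm:sep}} & any $B$, unknown separated profiles & \multicolumn{2}{c}{$\widetilde O(1+\sqrt{CNt/M})$ at every time $t$}\\ \hline
\end{tabular}}
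\caption{\small Per-user regret with and without knowledge of the horizon.}
\end{table}

\textbf{This Work.} We show that the answer is no, and we quantify the loss. Suppose first that the cluster profiles are known and only the memberships are hidden. We give a reduction, \texttt{REPLAY}, from fixed-horizon policies to one horizon-free policy (Theorem \ref{thm:ub}). We prove that its loss is optimal up to logarithms, jointly in the budget, the number of clusters, the time and the regret (Theorem \ref{thm:lb}). The lower bound applies to all policies, whether or not they come from a reduction. If users also depend on each other to learn the profiles, the loss can be linear in $T$ (Theorem \ref{thm:lin}). Both lower bounds need clusters that look alike on many items. The assumptions of \cite{pal} exclude this, and under them the horizon can be dropped (Theorem \ref{thm:sep}).

\textbf{Techniques.} We simulate fixed-horizon policies on one shared table of rewards, so that a request the user has already answered takes no round. Each simulated policy may leave $R$ regret behind permanently, so only a few can be started. With too few, items are served badly out of order. We select the horizons by a lazy bisection, in which every split is paid for by elapsed time or by a certified drop in the value of the remaining items. The dependence on $C$ comes from interleaving short optimistic runs, each of which is partly refunded before the next begins. In the lower bound, the user's cluster is revealed for free, but slightly too late. A learner who knows the horizon buys this information early only once. A horizon-free learner must keep buying it.

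\textbf{Other Related Work:}

\textit{Collaborative bandits.} Ariu et al.\ \cite{ariu} study recommendation without repetition when good items are plentiful, so that regret is again a sum of nonnegative terms. Without budgets, square-root regret is attainable with no incoherence assumption \cite{lee,lu}. Known profiles with a hidden membership form the latent bandit model \cite{maillard,hong}, to which we add the budget.

\textit{Rotting bandits.} The closest horizon-free result is that of Seznec et al.\ \cite{seznec}, for unrelated arms whose means decay with use. There too the oracle is greedy \cite{heidari}, and an unknown horizon costs at most logarithmic factors. Our results show that this changes when one item carries information about another. Lemma \ref{lem:thr} is a threshold form of the decomposition into over-pulled and under-pulled arms used in \cite{seznec}.

\textit{Unknown horizons.} The separations we know of in ordinary online learning concern constants \cite{harvey} or tail probabilities \cite{salomon}. In resource allocation the gap is larger \cite{balseiro}, but there the optimal plan itself depends on the horizon. We are not aware of an earlier polynomial separation for a bandit problem whose oracle is horizon-free.

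\textit{Borrowed tools.} We use least-squares confidence sets \cite{russo}, optimism over latent states \cite{hong} and exponential weights \cite{freund}. Lazy bisection is in the spirit of incremental sorting \cite{paredes}. Theorem \ref{thm:lin} combines pointer chasing \cite{nisan} with arms whose means encode the location of good arms, as in \cite{jun}.

\section{Problem Setting and Background}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. Logarithms are natural unless indicated, and $\Lambda=8\log T$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\textbf{Problem Setting.} There are $M$ users, $N$ items and a matrix $\X\in[0,1]^{C\times N}$ of cluster profiles. Each user $u$ has a hidden cluster $c(u)$. In every round, each user $u$ is recommended one item $j$ and returns $\X_{c(u)j}$ plus independent $\mathcal N(0,1)$ noise. The policy may use all feedback from earlier rounds. An item that has been recommended $B$ times to a user is blocked for her. For us $T\ge2$ is only the \emph{largest possible} horizon. As in \cite{pal}, $B$ divides $T$ and $T\le NB$.

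A \emph{slot} is a pair $(j,i)\in[N]\times[B]$, standing for the $i$-th recommendation of item $j$. Under a profile $x\in[0,1]^N$, the slot $s=(j,i)$ has value $x_s=x_j$. Let $\mu_1\ge\dots\ge\mu_{NB}$ be the sorted slot values, with $\mu_0=1$ and $\mu_{NB+1}=0$. For a set $W$ of slots let
\[
\reg(W)=\sum_{r\le|W|}\mu_r-\sum_{s\in W}x_s .
\]
We write $\reg_c$ when $x$ is row $c$ of $\X$. If $W_u(t)$ is the set of slots that $u$ has used in the first $t$ rounds, put $\Reg_u(t)=\reg_{c(u)}(W_u(t))$ and
\[
\Reg(t)=\frac1M\sum_u\E\,\Reg_u(t),\qquad
\AReg=\frac1M\sum_u\max_{t\le T}\E\,\Reg_u(t).
\]
The first quantity is the regret of \cite{pal} at horizon $t$. The second, the \emph{anytime regret}, evaluates each user at her own unknown horizon. We have $\AReg\ge\max_t\Reg(t)$, with equality when $M=1$.

\begin{defn}\label{def:easy}
Let $1\le R\le T$. The matrix $\X$ is \emph{$R$-easy} if, for every $h\in[T]$, there is a single-user policy $\mathcal A_h$ such that, under every row of $\X$, its regret at time $h$ is at most $R$ with probability at least $1-T^{-2}$.
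\end{defn}

When $\X$ is known, a multi-user policy with this guarantee for each user gives a single-user policy, because the other users can be simulated.

\subsection{Thresholds and Streams}

For a threshold $\theta$ define
\[
\miss_\theta(W)=\sum_{s\notin W}(x_s-\theta)_+,\qquad
\waste_\theta(W)=\sum_{s\in W}(\theta-x_s)_+ .
\]

\begin{lemma}\label{lem:thr}
(a) $\reg(W)\le\miss_\theta(W)+\waste_\theta(W)$ for all $\theta$, with equality if $\mu_{|W|+1}\le\theta\le\mu_{|W|}$.
(b) If $W\supseteq S$ and $\theta\ge\mu_{|S|+1}$, then $\miss_\theta(W)\le\reg(S)$.
(c) If $W\subseteq S$ and $\theta\le\mu_{|S|}$, then $\waste_\theta(W)\le\reg(S)$.
\end{lemma}
\begin{proof}
The right side of (a) equals $\sum_s(x_s-\theta)_+-\sum_{s\in W}(x_s-\theta)$. The first sum is at least $\sum_{r\le|W|}(\mu_r-\theta)$, with equality in the stated range. Parts (b) and (c) follow from the equality for $S$ and monotonicity in $W$ and $\theta$.
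\end{proof}

Fix a user. Draw in advance a reward for each slot and a random seed for each $\mathcal A_h$. \emph{Stream} $h$ is the run of $\mathcal A_h$ on this table, and $S_h$ is the set of $h$ slots it requests. Put $S_0=\emptyset$, and let $W$ be the set of slots actually used so far.

To \emph{advance} stream $h$, we answer its requests for slots in $W$ from memory until it finishes or requests a slot $(j,i)\notin W$. In the latter case we recommend $j$. The earlier slots of $j$ lie in $W$, so this uses exactly $(j,i)$ and respects the budget. The stream is \emph{complete} when $S_h\subseteq W$. By a union bound, with probability at least $1-1/T$,
\begin{equation}\label{eq:good}
\reg(S_h)\le R\quad\text{for all }h\in[T].
\end{equation}

\begin{rmk}[Warm-up: few golden items]\label{rmk:warm}
Complete the streams $B,2B,\dots,T$ in turn. While stream $iB$ is running, apply Lemma \ref{lem:thr} with $\theta=\mu_{iB}=\mu_{(i-1)B+1}$. Under \eqref{eq:good} the miss is at most $R$ and the waste is at most $iR$. So the regret never exceeds $(1+T/B)R$.
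\end{rmk}

\section{Main Results}

The price of an unknown horizon is the factor
\begin{equation}\label{eq:K}
K=\min\Big\{\frac TB,\ C,\ \Big(\frac{CT}{R^2}\Big)^{1/4},\ \Big(\frac TR\Big)^{1/3}\Big\}.
\end{equation}

\begin{thm}\label{thm:ub}
Let $\X$ be known and $R$-easy. Run \texttt{REPLAY} (Alg.\ \ref{alg:main}) separately for each user. For every user $u$, with probability at least $1-3/T$,
\[
\max_{t\le T}\Reg_u(t)=O\big(R(1+K)\log^{3/2}T\big).
\]
The same bound holds for $\AReg$.
\end{thm}

\begin{thm}\label{thm:lb}
Let $R\ge320\log T$ and $N\ge CT/B$, and let $M$ be arbitrary.
\begin{enumerate}
\item[(a)] If $K\ge6$, there is an $R$-easy matrix $\X$ such that every policy, even one that knows $\X$, has $\AReg=\Omega(RK/\log T)$ for some assignment of users to clusters.
\item[(b)] If $B=1$, $T\ge6^4R$ and $C\ge R^{3/4}T^{1/4}$, there is an $R$-easy matrix $\X$ such that every such policy has $\max_{t\le T}\Reg(t)=\Omega(R^{3/4}T^{1/4}/\log T)$ for some assignment.
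\end{enumerate}
\end{thm}

In the range of part (a), the worst anytime regret over $R$-easy matrices is therefore $\widetilde\Theta(RK)$. When $K<6$, Theorem \ref{thm:ub} shows that the price is polylogarithmic. For $B=1$ and $C\ge(R^2T)^{1/3}$ the law reads $R\mapsto R^{2/3}T^{1/3}$. Part (b) shows that a polynomial gap remains even if all users share one unknown horizon, however many users there are.

With known profiles and $C=O(1)$, the horizon is nearly free. This fails when the profiles are known only to lie in a given family.

\begin{thm}\label{thm:lin}
Let $B=1$ and $C=200$, with equal clusters and known memberships. Let $T$ be a multiple of $202$ with $T\ge\kappa\log M$, for a large constant $\kappa$. There is a family of matrices $\X$ with $N=O(M^2T^3)$ such that:
\begin{enumerate}
\item[(a)] for each $h\le T$, some policy has $\Reg(h)=O(\sqrt{T\log(MT)/M})$ on the whole family;
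\item[(b)] every policy has $\max_{t\le T}\Reg(t)=\Omega(T)$ on some member of the family.
\end{enumerate}
\end{thm}

For $M$ of order $T\log T$, the regret in (a) is $O(1)$. The mechanism is specific to collaboration. A user who knows her horizon can spend her best items while she waits for other users to make discoveries. Without that knowledge everyone must take their best items first, and then nobody has anything good left to wait with.

The last result is a simpler complement. Let $\lambda=\log(2MNT)$.

\begin{thm}\label{thm:sep}
Let $\X$ and the memberships be unknown, and let $B\ge1$. Suppose that, on a known set of $m$ items, any two rows of $\X$ have squared distance at least $\kappa(\sqrt{m\lambda}+\lambda)$, for a large constant $\kappa$. Then one policy has $\Reg(t)=O(m+\lambda+\sqrt{\lambda CNt/M})$ for all $t\le T$.
\end{thm}

\begin{rmk}[The assumptions of \cite{pal}]
Let $\X=\mathbf U\boldsymbol\Sigma\mathbf V^{\top}$ have singular values $\sigma_1\ge\dots\ge\sigma_C$. Assumptions 1 and 2 of \cite{pal} make $\sigma_1/\sigma_C$, $C$ and $\|\X\|_\infty$ positive constants, and give the rows of $\mathbf V$ norm $O(N^{-1/2})$. Hence $\sigma_C^2=\Omega(N)$. We read their subset condition as $\sigma_C(\mathbf V_S)^2=\widetilde\Omega(|S|/N)$ for item sets $S$ of at least polylogarithmic size. Two rows then have squared distance at least $2\sigma_C^2\,\sigma_C(\mathbf V_S)^2=\widetilde\Omega(|S|)$ on $S$. So Theorem \ref{thm:sep} applies with $m=\widetilde O(1)$, once $N\ge m$. It gives $\widetilde O(1+\sqrt{Nt/M})$ at every time and for every budget.
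\end{rmk}

\section{\texttt{REPLAY} Algorithm}

\texttt{REPLAY} chooses a routine according to the term that attains the minimum in \eqref{eq:K}. Each routine is cut off after $T$ rounds. Below, $Y$ denotes an observed reward, and
\[
K'=\max(K,1),\qquad A=RK'\sqrt\Lambda,\qquad n_{\max}=\lfloor R^2K'^2\rfloor .
\]

\begin{algorithm}[ht]
\small
\caption{\texttt{REPLAY}}\label{alg:main}
\begin{algorithmic}[1]
\STATE If $K=T/B$, use the schedule of Remark \ref{rmk:warm}.
\STATE Else if $K=C$, run \texttt{Consensus}.
\STATE Else if $K=(T/R)^{1/3}$, set the global variables $\theta=1$, $\omega=-1$ and run \texttt{Serve}$(0,T)$. \hfill\texttt{// plain variant}
\STATE Else set $\theta=1$, $\omega=1$ and run \texttt{Serve}$(0,T)$. \hfill\texttt{// optimistic variant}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\small
\caption{\texttt{Serve}$(a,b)$}\label{alg:serve}
\begin{algorithmic}[1]
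\STATE If $\theta\le\omega$, run \texttt{Burst}.
\STATE If $b=a+1$, complete stream $b$ and return.
\STATE \emph{Trial.} Set $\phi=\theta$. Advance stream $b$ until it is complete, or the trial has lasted $n_{\max}$ rounds, or $\sum(\phi-Y)\ge3A$ over the trial. Let $n$ be the number of rounds used.
\STATE If stream $b$ is complete, return. Otherwise the trial has \emph{failed}, and it is \emph{costly} if $\sum(\phi-Y)\ge3A$.
\STATE Run \texttt{Serve}$(a,\lfloor(a+b)/2\rfloor)$ and then \texttt{Serve}$(\lfloor(a+b)/2\rfloor,b)$.
\STATE If the trial was costly, set $\theta\leftarrow\min(\theta,\phi-A/n)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\small
\caption{\texttt{Burst}}\label{alg:burst}
\begin{algorithmic}[1]
\REPEAT
\STATE Let $\mathcal L_c$ be the squared error of row $c$ on all rewards observed so far, and $V=\{c:\mathcal L_c\le\min_{c'}\mathcal L_{c'}+\Lambda\}$.
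\STATE Choose $c\in V$ and an unblocked item $j$ maximizing $U=\X_{cj}$. Set $\theta\leftarrow\min(\theta,U)$ and recommend $j$.
\UNTIL{the burst has lasted $n_{\max}$ rounds or $\sum(U-Y)\ge3A$ over the burst}
\STATE Let $\hat c$ minimize $\mathcal L_c$. Set $\gamma=\big(2\sum(U-\X_{\hat cj})^2+8\Lambda\big)/A$, summing over the burst, and set $\omega=\theta-\gamma$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\small
\caption{\texttt{Consensus}}\label{alg:cons}
\begin{algorithmic}[1]
\STATE Set $V=[C]$, $G=\emptyset$, $\eta=1/(2CR)$ and $\ell_c=0$ for all $c$.
\FOR{$h=1,\dots,T$}
\STATE Let $p_c\propto e^{\eta\ell_c}$ be a distribution on $V$, and let $w_c=p_c/2+1/(2|V|)$.
\STATE Let $G_h$ be the best $h$ slots for the profile $\sum_{c\in V}w_c\X_c$, with ties broken lexicographically.
\IF{$\sum_{c\in V}w_c\,\reg_c(G_h)\le R$}
\STATE Set $G=G_h$ and use the unused slots of $G$ in order.
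\ELSE
\STATE Complete stream $h$. Add $\reg_c(G)$ to $\ell_c$ for each $c\in V$.
\STATE Delete from $V$ every $c$ with $\reg_c(S_h)>R$. Set $G=\emptyset$. \hfill\texttt{// end of a phase}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Bisection (Alg.\ \ref{alg:serve}).} The threshold $\theta$ is an approximate upper bound on the values of unused slots. The call \texttt{Serve}$(a,b)$ tries to jump from horizon $a$ to horizon $b$. If rewards fall well below $\theta$, better items may be waiting, so the jump is split in two. The same evidence shows that $\mu_b$ is small, which lets us lower $\theta$ once stream $b$ is complete.

\textbf{Optimism (Alg.\ \ref{alg:burst}).} A burst starts no stream, but it may serve items too early. The quantity $\gamma$ measures how early. The next burst waits until the threshold has dropped by $\gamma$.

\textbf{Consensus (Alg.\ \ref{alg:cons}).} With few clusters, we follow one order for as long as it suits the surviving profiles on average. When it stops doing so, no set of that size suits them all, so a stream must refute one of them. The weights keep the losses of different phases from falling on the same profile.

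\textbf{Running Time.} Apart from simulating $O((1+K)\log T)$ of the policies $\mathcal A_h$, the algorithm takes time polynomial in $N$, $C$ and $T$. The plain variant never reads $\X$.

\textbf{Proof Sketch of Theorem \ref{thm:ub}.} At any moment, $O(\log T)$ trials belong to active calls, and each wastes $O(A)$. Every earlier stream wastes at most $R$. A costly trial of $n$ rounds lowers the threshold by $A/n$. If the total drop is $\Gamma$, Cauchy--Schwarz allows about $\sqrt{T\Gamma/A}$ such trials. In the plain variant $\Gamma\le1$, and bursts reduce the relevant drop to about $C/A$. Balancing $A$ against $R\sqrt{T\Gamma/A}$ gives the last two terms of \eqref{eq:K}.

\section{Conclusion and Future Work}

Under per-item budgets, knowing the horizon can be worth a polynomial factor in regret, although the oracle has no use for it. We determined this factor for known profiles and showed that joint learning can make it linear. Three questions remain. Does Theorem \ref{thm:ub} hold if the policies $\mathcal A_h$ are good only in expectation? What is the exact price for many users with one common horizon, between Theorem \ref{thm:lb}(b) and Theorem \ref{thm:ub}? Is the horizon free in the minimax sense over all unknown matrices with $C$ rows?

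\appendix

\noindent\textbf{Limitations:} The tight law concerns known profiles and fixed-horizon guarantees that hold with high probability. Its two bounds differ by a factor $O(\log^{5/2}T)$. The family in Theorem \ref{thm:lin} is artificial; its purpose is to rule out a general conversion.

\section{Detailed Proof of Theorem \ref{thm:ub}}

Fix a user with cluster $c^*$ and profile $x$, and assume \eqref{eq:good}. At most two further events are used, each failing with probability at most $1/T$. Regret never exceeds $T$, so the failures add at most $3$ to $\AReg$. No routine terminates before $W$ contains $T$ slots. The case $K=T/B$ is Remark \ref{rmk:warm}.

\subsection{Analysis of \texttt{Consensus}}

The set $G_h$ minimizes $\sum_cw_c\reg_c$ among sets of $h$ slots. If the test in line 5 fails, then also $\sum_cw_c\reg_c(S_h)>R$, so some row is deleted. By \eqref{eq:good}, $c^*$ is never deleted. Hence at most $C-1$ streams are started.

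An accepted set $G$ satisfies $\sum_cp_c\reg_c(G)\le2R$, and $\reg_c(G)\le R/w_c\le2CR$ for $c\in V$. Since $e^z\le1+2z$ on $[0,1]$, the end of a phase multiplies $\sum_{c\in V}e^{\eta\ell_c}$ by at most $1+4\eta R=1+2/C$. This sum therefore stays below $e^2C$, and
\[
\ell_{c^*}\le2CR(2+\log C).
\]

Consider a round in iteration $h$, and apply Lemma \ref{lem:thr} with threshold $\mu_h$. The set $W$ contains the set of $h-1$ slots from the previous iteration, so the miss is at most $2CR$. Within a phase the weights are fixed, so the sets $G_h$ are nested. Thus $W$ is covered by the streams started, the last set $G$ of each finished phase, and the current $G$. All these sets have size at most $h$, so the waste is at most $CR+\ell_{c^*}+2CR$. The regret is $O(CR\log(2C))$ at all times. This suffices when $K=C$, since then $C\le T/B\le T$.

\subsection{Analysis of \texttt{Serve}}

Each recommendation is a function of the seeds and the rewards already observed. So the noise terms $\xi_1,\xi_2,\dots$, in order of observation, are independent standard Gaussians. With probability at least $1-2T^2e^{-\Lambda/2}\ge1-1/T$, every interval $I$ of at most $n_{\max}$ rounds satisfies
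\begin{equation}\label{eq:noise}
\Big|\sum_{t\in I}\xi_t\Big|\le\sqrt{n_{\max}\Lambda}\le A .
\end{equation}
We assume this from now on. Note that $A\ge R\ge1$.

In the plain variant $T=K^3R$. In the optimistic variant $T=K^4R^2/C\le K^3R^2$, because $K\le C$. Since $n_{\max}\ge R^2K'^2/2$, both variants have
\begin{equation}\label{eq:timeouts}
T/n_{\max}\le2K'.
\end{equation}
By induction, \texttt{Serve}$(a,b)$ is entered with $S_a\subseteq W$ and returns with $S_b\subseteq W$. Trials occur at no more than $D=\lceil\log_2T\rceil$ depths of the recursion.

\subsubsection{Bursts}

This part concerns the optimistic variant. There $(CT/R^2)^{1/4}\le(T/R)^{1/3}$, so $C\le(R^2T)^{1/3}\le T$.

Let $\Delta_c=\sum(\X_{cj}-x_j)^2$ and $Z_c=\sum\xi\,(\X_{cj}-x_j)$, summed over the rounds so far. The process $\exp(Z_c/2-\Delta_c/8)$ is a martingale with mean one. By Ville's inequality, with probability at least $1-1/T$, for all rows and times,
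\[
2Z_c\le\Delta_c/2+4\log(CT)\le\Delta_c/2+\Lambda .
\]
Assume this event. Then $\mathcal L_c-\mathcal L_{c^*}=\Delta_c-2Z_c\ge\Delta_c/2-\Lambda$. Consequently, at all times,
\begin{equation}\label{eq:conf}
c^*\in V,\qquad\text{and}\qquad\Delta_c\le4\Lambda\ \text{ for all }c\in V.
\end{equation}
In a burst round, $U$ therefore bounds the value of every unused slot, and $d=U-x_j$ lies in $[0,1]$. Let $e_i$ be the sum of $d^2$ over burst $i$, and let $\gamma_i$ be the value of $\gamma$ computed at its end.

\begin{lemma}\label{lem:bursts}
At most $5K'$ bursts begin. Every finished burst has $A\gamma_i\ge\max(e_i,8\Lambda)$, and $\Gamma=\sum_i\gamma_i\le140C\Lambda/A$.
\end{lemma}
\begin{proof}
Fix a row $c$ and apply \eqref{eq:conf} just before the last burst round in which $c$ is chosen. The rounds in which $c$ is chosen contribute at most $4\Lambda+1\le5\Lambda$ to $\sum d^2$. Hence $\sum_ie_i\le5C\Lambda$, and $\sum d\le\sqrt{5C\Lambda T}$ by Cauchy--Schwarz.

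A finished burst either lasts $n_{\max}$ rounds or, by \eqref{eq:noise}, has $\sum d\ge2A$. Using \eqref{eq:timeouts} and $\sqrt{CT}=K^2R$, the number of bursts is at most $1+2K'+\sqrt5K^2/(2K')\le5K'$.

Since $\hat c\in V$, we have $\Delta_{\hat c}\le4\Lambda$. Two applications of $(y+z)^2\le2y^2+2z^2$ give $e_i\le A\gamma_i\le4e_i+24\Lambda$. Sum over $i$ and use $K'\le C$.
\end{proof}

\begin{lemma}\label{lem:refund}
At any time, the slots used in bursts have total waste $O(A\log T)$ at the current threshold $\theta$.
\end{lemma}
\begin{proof}
Let burst $p$ be the latest to have begun. Before its latest round we had $\sum(U-Y)<3A$. By \eqref{eq:noise}, its waste is at most $\sum d\le4A+1$.

For $i<p$, let $\theta_i$ be the threshold at the end of burst $i$, and put $\Gamma_i=\gamma_i+\dots+\gamma_{p-1}$. The threshold never increases, and burst $i+1$ began only after it had reached $\theta_i-\gamma_i$. So now $\theta\le\theta_i-\Gamma_i$. Each round of burst $i$ had $U\ge\theta_i$, and therefore wastes at most $(d-\Gamma_i)_+\le d^2/(4\Gamma_i)$. By Lemma \ref{lem:bursts}, these bursts waste at most
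\[
\sum_{i<p}\frac{e_i}{4\Gamma_i}\le\frac A4\sum_{i<p}\frac{\gamma_i}{\Gamma_i}\le\frac A4\Big(1+\log\frac{\Gamma_1}{\gamma_{p-1}}\Big)\le\frac A4\big(1+\log(18C)\big).\qedhere
\]
\end{proof}

\subsubsection{Trials}

The rest of the proof covers both variants.

\begin{lemma}\label{lem:inv}
At all times $\theta\ge0$ and $\miss_\theta(W)\le R$. The slots used in a trial waste at most $6A$ at any threshold not exceeding its $\phi$.
\end{lemma}
\begin{proof}
Initially the miss is zero, and enlarging $W$ cannot increase it. If a burst lowers $\theta$ to $U\ge0$, the miss is zero. Now consider a costly trial of stream $b$. Over its $n$ slots, $\sum(\phi-x_s)\ge2A$ by \eqref{eq:noise}, while $\sum(\mu_b-x_s)\le R\le A$ by Lemma \ref{lem:thr}(c). Subtracting gives $\phi-A/n\ge\mu_b\ge0$. At line 6 we have $S_b\subseteq W$, so Lemma \ref{lem:thr}(b) shows that the update preserves the invariant.

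During any trial, $\sum(\phi-x_s)\le4A+1$ by the stopping rule and \eqref{eq:noise}. Its slots were unused when it began, so $\sum(x_s-\phi)_+\le R$ by the invariant. Adding these gives $\sum(\phi-x_s)_+\le6A$.
\end{proof}

In particular the plain variant runs no burst, since $\theta\ge0>\omega$.

\begin{lemma}\label{lem:count}
The number of failed trials is $O(DK')$.
\end{lemma}
\begin{proof}
A failed trial that is not costly lasts $n_{\max}$ rounds. There are at most $2K'$ of these, by \eqref{eq:timeouts}.

In the optimistic variant, let \emph{epoch} $i$ be the period between bursts $i$ and $i+1$. Because of line 1, each trial in this epoch has $\phi\in(\theta_i-\gamma_i,\theta_i]$. In the plain variant there is a single epoch, $\phi\in[0,1]$, and we put $\Gamma=\gamma_1=1$.

Consider the costly trials at one depth in epoch $i$, in time order. Each of their calls returns before the next begins. By line 6, consecutive ones satisfy $\phi'\le\phi-A/n$. If we discard the last of them, the others therefore have $\sum A/n\le\gamma_i$.

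Over all depths and epochs we discard at most $5K'D$ trials. The remaining ones satisfy $\sum1/n\le D\Gamma/A$. Trials occupy disjoint rounds, so $\sum n\le T$. By Cauchy--Schwarz, their number is at most $\sqrt{TD\Gamma/A}$. In the plain variant, $T\Gamma/A\le K^3/K'\le K'^2$. In the optimistic variant, $T\Gamma/A\le140CT\Lambda/A^2\le140K'^2$.
\end{proof}

\subsubsection{Final regret analysis}

Fix a round, and let \texttt{Serve}$(a,b)$ be the innermost active call when that recommendation is made. Put $\theta^*=\min(\theta,\mu_{a+1})$. Since $S_a\subseteq W$, Lemmas \ref{lem:thr}(b) and \ref{lem:inv} give $\miss_{\theta^*}(W)\le R$. To bound the waste at $\theta^*$, split $W$ according to how each slot was used.
\begin{enumerate}
\item \emph{By a stream $h\le a+1$.} Each such stream wastes at most $R$, by Lemma \ref{lem:thr}(c). Every stream other than $T$ is introduced as the midpoint after a failed trial. By Lemma \ref{lem:count}, the total is $O(RDK')$.
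\item \emph{By a stream $h>a+1$.} Calls that have returned have right endpoint at most $a$, and an active call in line 2 has right endpoint $a+1$. So these slots belong to the trials of active calls. By Lemma \ref{lem:inv}, they waste at most $6AD$.
\item \emph{By a burst.} These waste $O(A\log T)$, by Lemma \ref{lem:refund}.
\end{enumerate}
Lemma \ref{lem:thr}(a) now gives $\reg(W)=O(A\log T)=O(RK'\log^{3/2}T)$. \qed

\section{Proof of Lower Bound (Theorem \ref{thm:lb})}

The construction works for any number $K\ge6$ that is at most the minimum in \eqref{eq:K}. Recall that $R\ge40\Lambda$.

\subsection{The instance}

Set
\[
k=\lfloor K/2\rfloor-1,\qquad
n=\min\Big\{\Big\lfloor\frac{C-1}k\Big\rfloor,\Big\lfloor\frac R{40\Lambda}\Big\rfloor\Big\},\qquad
L=B\Big\lfloor\frac T{(k+1)B}\Big\rfloor,
\]
\[
\rho=\frac{20n\Lambda}R\le\frac12,\qquad g=\frac\rho{k+1},\qquad\delta=\sqrt{4\Lambda/L}.
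\]
Then $k\ge\max(2,K/6)$, $L\ge T/K$, $g\ge2\rho/K$ and $n\ge\min\{C/K,R/(80\Lambda)\}$. Since $CT\ge K^4R^2$ and $T\ge K^3R$, we get $nT\ge K^3R^2/(80\Lambda)$. Hence
\begin{equation}\label{eq:par}
Lg\ge2\rho T/K^2\ge KR/2,\qquad Lg^2\ge R\rho\ge4\Lambda,\qquad\delta\le g\le1/6 .
\end{equation}

There are \emph{mainstream} blocks $F_1,\dots,F_{k+1}$ of $L$ slots each, and one more, $F_{k+2}$, of $T$ slots. There are \emph{niche} blocks $H_{i\ell}$ of $L$ slots each, for $i\in[k]$ and $\ell\in[n]$. The blocks are disjoint and consist of whole items, at most $(n+2)T/B\le CT/B$ in total. Put $v_i=\rho+(k+2-i)g\in[\rho,2\rho]$. The matrix has the following $1+kn\le C$ rows, repeated if necessary.
\begin{itemize}
\item Row $0$ has value $v_i$ on each $F_i$, and value $0$ elsewhere.
\item Row $(i,\ell)$ agrees with row $0$, except that $H_{i\ell}$ has value $v_i$ and $F_{i+1}$ has value $v_{i+1}-\delta$.
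\end{itemize}
An optimal order for row $0$ is $F_1,F_2,\dots$. Because $\delta\le g$, an optimal order for row $(i,\ell)$ is $F_1,\dots,F_i,H_{i\ell},F_{i+1},\dots$. So the faint signal on $F_{i+1}$ arrives just after the niche was due.

\subsection{The matrix is $R$-easy}

Fix $h$. Let $\mathcal O$ be the first $h$ slots in the optimal order of the true row. Put $q=\lceil h/L\rceil$, $r=\min\{(q-2)_+,k+1\}$ and $s=\lceil4\Lambda/\rho^2\rceil$. By \eqref{eq:par}, $s\le L$. The policy $\mathcal A_h$ runs the following steps and stops after $h$ rounds.
\begin{enumerate}
\item Use $F_1,\dots,F_r$. Flag level $i\le r-1$ if the mean reward on $F_{i+1}$ is below $v_{i+1}-\delta/2$.
\item If some level is flagged, probe the first such level. Otherwise probe the levels $i\in[k]$ with $r\le i\le q-1$, of which there are at most two. To probe level $i$, use $s$ slots of each $H_{i\ell}$, and declare row $(i,\ell)$ if their mean reward exceeds $\rho/2$.
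\item Use the unused slots in the optimal order of the first declared row, or of row $0$ if none was declared.
\end{enumerate}
There are at most $T$ tests. Each errs with probability at most $e^{-\Lambda/2}=T^{-4}$, since $L\delta^2=4\Lambda\le s\rho^2$. Suppose that none errs.

The blocks in step 1 lie in $\mathcal O$ under every row. A row $(i,\ell)$ with $i\le q-1$ is identified by the end of step 2. A row with $i\ge q$ has the same set $\mathcal O$ as row $0$. So only the probes can lie outside $\mathcal O$. They number at most $2ns$, and each displaces a slot of value at most $2\rho$. The regret is at most $4\rho ns\le20n\Lambda/\rho=R$.

\subsection{A dichotomy for one user}

Let $m=\lfloor1/(16\delta^2)\rfloor$ and $t_i=iL+m$. Then $1/(32\delta^2)\le m\le L$, and $t_i\le T$ for $i\in[k]$. From \eqref{eq:par},
\begin{equation}\label{eq:m}
gm\ge\frac{Lg}{128\Lambda}\ge\frac{KR}{256\Lambda},\qquad m\rho^2\ge\frac{(k+1)^2}{32}\ge\frac14 .
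\end{equation}
Put $a_0=kn/(64\rho)=kR/(1280\Lambda)$, so that $a_0\le gm$. For a single-user policy, let $f_c(t)$ be its expected regret at time $t$ under row $c$.

\begin{lemma}\label{lem:dich}
If $\max_{t\le T}f_0(t)\le a_0$, then $f_{i\ell}(t_i)\ge gm/4$ for at least half of the pairs $(i,\ell)$.
\end{lemma}
\begin{proof}
We use the equality case of Lemma \ref{lem:thr}(a) three times.

Let $N_{i\ell}(t)$ count the slots of $H_{i\ell}$ used by time $t$. Under row $0$ we have $\mu_T\ge\rho$, so each niche slot wastes at least $\rho$ at time $T$. Thus $\sum_{i,\ell}\E_0N_{i\ell}(T)\le a_0/\rho$, and at least half of the pairs satisfy $\E_0N_{i\ell}(T)\le1/(32\rho^2)$. Fix such a pair.

Let $J$ count the slots of $F_1\cup\dots\cup F_i$ that are unused at time $t_i$. Under row $0$ we have $\mu_{t_i}=v_{i+1}$, so each of them adds at least $g$ to the miss. Hence $\E_0J\le a_0/g\le m$. Exactly $m+J$ used slots lie outside $F_1\cup\dots\cup F_i$. So in expectation at most $2m$ slots of $F_{i+1}$ are used by time $t_i$.

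The divergence decomposition \cite[Lemma 15.1]{book} expresses the relative entropy of two bandit runs as the sum, over arms, of the expected number of pulls times the relative entropy of one reward. For the first $t_i$ rounds it gives
\[
\mathrm{KL}(\PP_0\,\|\,\PP_{i\ell})\le\frac{(2\rho)^2}2\cdot\frac1{32\rho^2}+\frac{\delta^2}2\cdot2m\le\frac18 .
\]
By Pinsker's inequality, the total variation distance is at most $1/4$. By Markov's inequality and \eqref{eq:m}, $\PP_0(N_{i\ell}(t_i)\ge m/2)\le1/4$. So under row $(i,\ell)$, with probability at least $1/2$, we have $N_{i\ell}(t_i)<m/2$.

On that event, at least $m/2$ used slots lie outside $F_1\cup\dots\cup F_i\cup H_{i\ell}$. Under row $(i,\ell)$ we have $\mu_{t_i}=v_i$, so each of them wastes at least $g$.
\end{proof}

\subsection{Any number of users}

Draw the users' clusters independently from the law $\nu$ that gives mass $1/2$ to row $0$ and mass $1/(2kn)$ to each row $(i,\ell)$. A policy for $M$ users induces a single-user policy: place the real user at a uniformly random index and simulate the others from $\nu$. Let $f_c$ refer to this policy. Averaging over assignments, and using Jensen's inequality for the maximum,
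\[
\E_\nu\Reg(t)=\sum_c\nu(c)f_c(t),\qquad\E_\nu\AReg\ge\sum_c\nu(c)\max_tf_c(t).
\]
By Lemma \ref{lem:dich}, the last sum is at least $\min\{a_0/2,gm/16\}=\Omega(RK/\Lambda)$. This proves (a).

For (b), run the construction with $K=(T/R)^{1/4}\ge6$. Since $B=1$ and $C\ge RK$, this value is admissible and $n=\lfloor R/(40\Lambda)\rfloor$. Hence $\rho\ge1/4$, and \eqref{eq:par} and \eqref{eq:m} give $gm\ge T/(256\Lambda K^2)=RK^2/(256\Lambda)$. If half of all pairs satisfy the conclusion of Lemma \ref{lem:dich}, then so do half of the pairs at some level $i$. These have total mass at least $1/(4k)$ and share the time $t_i$. Therefore
\[
\max_t\E_\nu\Reg(t)\ge\min\{a_0/2,\ gm/(16k)\}=\Omega(RK/\Lambda),
\]
which proves (b). \qed

\section{Jointly Learned Profiles (Theorem \ref{thm:lin})}

Write $T=202m$ and $M=200M'$. Put $n=(MT)^2$ and $\delta^2=48\log(MT)/(M'm)$. For $\kappa$ large we have $m\ge768\log(MT)$, so $\delta\le1/4$ and $n\le e^{m/8}$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ holds at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. Greedy packing thus gives vectors $y_1,\dots,y_n\in\{\pm1\}^m$ at pairwise distance at least $m/4$.

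There are $200m$ \emph{top} items of value $1$ and $m$ \emph{filler} items of value $1/2$, common to all clusters. The other items form blocks $H_1,\dots,H_n$ of size $m$. A member of the family is given by $z_2,\dots,z_{200}\in[n]$, with $z_1=z_{201}=1$. Cluster $i$ has values $1/2+\delta y_{z_{i+1}}$ on its \emph{own block} $H_{z_i}$, and value $0$ on all other blocks. So the block of each cluster encodes the location of the next.

\subsection{Known horizon}

If $h\le201m$, serve top items and then fillers. The regret is at most $\delta m$.

Otherwise, all users of cluster $i$ take their own block in rounds $(i-1)m+1,\dots,im$, after which $z_{i+1}$ is estimated by maximum likelihood. In all other rounds they take top items, and fillers once those run out. Two candidates for $z_{i+1}$ give mean vectors at squared distance at least $M'm\delta^2$. So some estimate is wrong with probability at most $200\,n\,e^{-M'm\delta^2/8}\le(MT)^{-3}$.

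If all estimates are correct, each user takes every top item. Her remaining items, at most $2m$ in number, have value at least $1/2-\delta$. Hence $\Reg(h)\le4\delta m+T(MT)^{-3}=O(\sqrt{T\log(MT)/M})$.

\subsection{Unknown horizon}

Draw $z_2,\dots,z_{200}$ independently and uniformly. Let $\tau_i$ be the first round in which a user of cluster $i$ receives an item of her own block, or $\infty$ if there is none. Let $N_i(t)$ count such recommendations to cluster $i$ up to round $t$. Put $Q=M'm/96$, so that $e^{Q\delta^2}=(MT)^{1/2}$.

\begin{lemma}\label{lem:chain}
For $i<200$, $\ \PP\big(\tau_{i+1}\le T,\ N_i(\tau_{i+1}-1)\le Q\big)\le(MT)^{-1/4}$.
\end{lemma}
\begin{proof}
Fix all coordinates except $z=z_{i+1}$, and let $\PP_z$ be the resulting law. Let $\PP_\circ$ be the law when cluster $i$ has value exactly $1/2$ on its own block and cluster $i+1$ has value $0$ on all blocks. This law does not depend on $z$.

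Let $\tau(z)$ be the first round in which cluster $i+1$ receives an item of $H_z$, and let $E_z=\{\tau(z)\le T,\ N_i(\tau(z)-1)\le Q\}$. Consider the first $\lfloor Q\rfloor$ observations of cluster $i$ on its own block, ordered by round and then by user. Let $Z_t$ be the product of the likelihood ratios, $\PP_z$ against $\PP_\circ$, of those among them made by round $t$. Under $\PP_\circ$, $Z_t$ is a martingale. Each factor has conditional second moment $e^{\delta^2}$, so $\E_\circ Z_T^2\le e^{Q\delta^2}$.

The event $E_z\cap\{\tau(z)=t\}$ is determined by the policy's seed and the first $t-1$ rounds. On it, the likelihood ratio of those rounds is $Z_{t-1}$. Summing over $t$ and applying Cauchy--Schwarz,
\[
\PP_z(E_z)=\E_\circ[Z_T\mathbf 1_{E_z}]\le\sqrt{(MT)^{1/2}\,\PP_\circ(\tau(z)\le T)} .
\]
At most $MT$ blocks are ever tried, so the average of $\PP_\circ(\tau(z)\le T)$ over $z$ is at most $MT/n=1/(MT)$. Jensen's inequality completes the proof.
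\end{proof}

For $\kappa$ large, with probability at least $1/2$ none of these $199$ events occurs. Then $\tau_{i+1}\le T$ implies $N_i(\tau_{i+1}-1)>Q$, and hence $\tau_{i+1}-\tau_i>m/96$. There are two cases.
\begin{itemize}
\item If $\tau_2\le200m$, cluster $1$ has received more than $Q$ items of value at most $3/4$ by round $200m$. The oracle has served only top items by then. So $\sum_u\Reg_u(200m)\ge Q/4$.
\item If $\tau_2>200m$, then $\tau_{200}\le T$ would force $\tau_{200}>200m+198m/96>T$. So cluster $200$ never reaches its own block, whose total value is at least $m/4$. Hence $\sum_u\Reg_u(T)\ge M'm/4$.
\end{itemize}
The average of $\Reg(200m)+\Reg(T)$ over the family is therefore at least $Q/(8M)=\Omega(T)$. \qed

\section{Separated Clusters (Theorem \ref{thm:sep})}

\textbf{Clustering.} Show the $m$ given items once to every user. For two users, the difference of their reward vectors is $d+\sqrt2\,\xi$, where $d$ is the difference of their profiles and $\xi\sim\mathcal N(0,I_m)$. By Gaussian and chi-square tail bounds, with probability $1-O(1/T)$, all pairs satisfy
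\[
\big|\,\|d+\sqrt2\,\xi\|^2-2m-\|d\|^2\big|\le\|d\|^2/2+O(\sqrt{m\lambda}+\lambda).
\]
For $\kappa$ large, thresholding these squared distances recovers the clusters.

\textbf{Optimism with caps.} From then on, treat each cluster separately and count only observations made after clustering. Let $n_j$ be the number of observations of item $j$ before the current round. Let the index $U_j\le1$ be the smallest upper confidence bound obtained for $j$ so far. Indices never increase, and with probability $1-O(1/T)$ we always have
\[
0\le U_j-x_j=O\big(\sqrt{\lambda/\max(1,n_j)}\big).
\]
Call $j$ \emph{full} once it has been assigned to $\max(1,n_j)$ users in the current round. Go through the users in order, and give each the unblocked, non-full item of largest index. Call such a recommendation \emph{regular}. If no such item exists, give any unblocked item.

\textbf{Regret.} The bound is trivial for $t\le m$, so fix $t>m$ and a user $u$. If she has used every slot, her regret is zero. Otherwise let $j^*$ have the largest index among her unblocked items after round $t$, and let $\theta$ be that index. Then her miss at $\theta$ is zero.

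Whenever $j^*$ becomes full, $n_{j^*}$ doubles or becomes positive, so this happens in $O(\lambda)$ rounds. In every other round after clustering, $u$ receives a regular recommendation of index at least $\theta$. By Lemma \ref{lem:thr}(a), $\Reg_u(t)$ is at most $m+O(\lambda)$ plus the sum of $U_j-x_j$ over her regular recommendations.

If the $r$-th recommendation of $j$ within a cluster is regular, then $r\le2\max(1,n_j)$, so it contributes $O(\sqrt{\lambda/r})$. There are at most $CN$ cluster--item pairs and $Mt$ recommendations. By Cauchy--Schwarz, the total over all users is $O(\sqrt{\lambda CNMt})$. Dividing by $M$ and adding $O(1)$ for the failure events proves the theorem. \qed

\end{document}
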